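# One Disputed Risk Makes Markov Planning in Multi-model MDPs Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-model Markov decision process (MMDP) asks for one policy that maximizes a weighted average of its values in several models. Its non-adaptive version, which allows only Markov policies, has been regarded as computationally more favorable than its adaptive version, which allows history dependence. In this article, we show that this comparison can be reversed to an extreme degree. We study stationary MMDPs whose models agree on everything except the probability of an absorbing adverse event in one state. Fix any rational values of this probability, not all equal, together with rational weights and a rational discount factor. The adaptive problem is then solvable in time polynomial in the instance size and the number of epochs, and in polynomial time over a discounted infinite horizon. The non-adaptive problem, in contrast, can exactly simulate a control problem with no observations. For one fixed instance, deciding whether a Markov policy improves on the mean value policy is NEXP-complete when the only input is the horizon, written in binary. Over a discounted infinite horizon, with the instance as input, the question is undecidable, and some instance has no computable optimal deterministic Markov policy. With two models, the weight at which a given stationary policy ceases to be optimal can be an uncomputable number.

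*Key words:* Dynamic programming; multi-model Markov decision processes; parameter ambiguity; computational complexity; undecidability

## 1. Introduction

A decision maker (DM) who builds a Markov decision process (MDP) from published evidence often finds that credible sources disagree. Steimle, Kaufman, and Denton (2021) proposed treating each source as a separate model and maximizing the weighted performance of a single policy. They proved that the resulting problem is NP-hard over Markov policies (the *non-adaptive* problem) and PSPACE-hard over history-dependent policies (the *adaptive* problem). They concentrated their solution methods on the former and suggested extending the framework to infinite horizons.

Their hardness proofs use one model per clause of a formula, and these models disagree on many transitions. Applications may involve much less ambiguity. One might therefore hope to improve the exact methods substantially when the models are few and nearly identical. We show that even the smallest possible disagreement rules this out.

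### 1.1. Motivation from medical decision making

In the cardiovascular case study of Steimle et al. (2021), the two models share their rewards and their description of disease progression. They differ only in the risk of adverse events. We take this structure to its limit by allowing a single disputed risk.

Three questions from that article guide our analysis. Can the rapid growth of exact solution times with the horizon, observed even on a four-state HIV model, be avoided? Can one recognize when averaging the models is already optimal? Can one determine how the preferred guideline changes as the DM varies the weights?

### 1.2. Contributions

Our main result, Proposition 3, is that one disputed risk suffices to make the non-adaptive problem simulate an arbitrary unobserved controlled Markov chain. The DM sees the state of the MMDP, but we make it unprofitable to use that information. The simulation is exact, uses the same MMDP for any number of simulated steps, and works however close the competing risk estimates are.

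As far as exact optimality is concerned, all three questions then have negative answers.

1. For one fixed MMDP, no algorithm finds an optimal Markov policy in time polynomial in the number of epochs, unless EXP = NEXP.
2. Over a discounted infinite horizon, optimality of the mean value policy is undecidable, and all optimal deterministic Markov policies may be uncomputable.
3. For a fixed two-model MMDP over a discounted infinite horizon, the break-even weight of a stationary guideline can be uncomputable.

The adaptive problem is tractable on all of these instances. Their difficulty comes entirely from the requirement that the policy be Markov.

### 1.3. Organization of the paper

Section 2 reviews MMDPs and related work, and Section 3 defines the single-risk class. Section 4 analyzes the adaptive and non-adaptive problems. Section 5 derives limits on solution methods, and Section 6 concludes. Proofs are in Appendix A.

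## 2. Background and literature review

### 2.1. Multi-model Markov decision processes

An MMDP consists of $M$ MDPs with a common finite state space $\mathcal S$ and common finite action sets $\mathcal A_s$, together with positive weights $\lambda_1,\dots,\lambda_M$ that sum to one. Our transition probabilities and rewards are rational and stationary. The value of a policy $\pi$ in model $m$, and its weighted value, are

$$
v^m(\pi)=\mathbb E^{\pi,m}\Big[\sum_{t=1}^{T}\alpha^{t-1}r(s_t,a_t)+\alpha^T r_{T+1}(s_{T+1})\Big],
\qquad W(\pi)=\sum_m\lambda_m v^m(\pi),
$$

where $\alpha\in(0,1]$. When $T=\infty$, we require $\alpha<1$ and omit the terminal reward.

We write $W_N^*$ for the maximum of $W$ over Markov policies, which may depend on the epoch and the current state. We take these policies to be deterministic. Steimle et al. (2021) show that this loses nothing for finite $T$, and truncation extends the conclusion to $T=\infty$.

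They also study two heuristics. The *mean value problem* (MVP) averages the parameters and returns an optimal policy $\bar\pi$ of the resulting MDP. *Weight-Select-Update* (WSU) works backward in time. In each state it chooses an action that maximizes the $\lambda$-weighted value-to-go, given its choices at later epochs. We fix any efficient tie-breaking rule for both. The benefit of solving the MMDP rather than the MVP is the *value of the weighted value solution*,

$$
\mathrm{VWV}=W_N^*-W(\bar\pi).
$$

### 2.2. Parameter ambiguity and related work

The closest lower bounds for the weighted problem are the NP-hardness results of Steimle et al. (2021) and, for stationary policies over an infinite horizon, Buchholz and Scheftelowitsch (2019). NP-hardness is also known with two models; see the discussion in Benyamine et al. (2026). Su and Petrik (2023) improve on WSU with a coordinate ascent method that reaches a local optimum.

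Stronger lower bounds are known for worst-case objectives. Bovy et al. (2026) prove $\exists\mathbb R$-completeness for randomized Markov policies, with finitely many models and a unary horizon. Suilen and Pérez (2026) prove undecidability for history-dependent policies against a non-rectangular polytope of models. We use a weighted objective and one ambiguous parameter, which may take just two values. In our setting, optimization over history-dependent policies is easy.

Planning without observations is undecidable over an infinite horizon (Paz 1971, Madani et al. 2003). This does not transfer directly to MMDPs, where the state is visible and the hidden model never changes. Reductions to fully observed MDPs are known when a specification can constrain the distribution of the state (Korthikanti et al. 2010). An MMDP has no such constraints, and Proposition 3 provides the missing mechanism.

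Our other tools are established ones. We convert linear recurrences into probabilistic automata following Turakainen (1969), and we test equalities by squared differences, as in Blondel and Canterini (2003). Gottesman and Irani (2013) supply a hard problem whose only input is a size. The uncomputability arguments use ideas of Hanf (1974) and Specker (1949). Our infinite-horizon adaptive algorithm adapts the lexicographic argument for multiple discount factors of Feinberg and Shwartz (1994) and Chatterjee et al. (2013).

## 3. Single-risk multi-model Markov decision processes

**Definition 1 (Single-risk MMDP).** An MMDP is *single-risk* if it has an absorbing state $D$ with zero rewards, a state $z$ with one action, and a distribution $p_z$ on $\mathcal S\setminus\{D\}$ with the following properties. In model $m$, the process moves from $z$ to $D$ with probability $1-\rho_m$, and otherwise moves according to $p_z$. All other transition probabilities, all rewards, and the initial distribution are common to the models.

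One may think of $z$ as a treatment whose safety is disputed. We call the rational numbers $(\lambda_m,\rho_m)_{m\le M}$ and $\alpha$ the *profile* of the MMDP. The profile is *nondegenerate* if the $\rho_m$ are not all equal. Otherwise the MMDP is an ordinary MDP.

The weighted probability of surviving $n$ treatments is

$$
b_n=\sum_m\lambda_m\rho_m^n,\qquad b_0=1.
$$

For a nondegenerate profile, $b_2>b_1^2>0$. We can therefore choose a rational $\beta$ with

$$
b_1<\beta<b_2/b_1\le 1. \tag{1}
$$

Suppose that standard care has the undisputed survival probability $\beta$. Standard care is then safer for a patient who has never been treated, whereas treatment is safer for one who has already survived it. For example, equal weights and $\rho=(1,\,0.8)$ permit $\beta=0.905$. A Markov policy must prescribe the same action to these two patients whenever they occupy the same state at the same epoch. All of our lower bounds exploit this conflict.

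## 4. Analysis of single-risk MMDPs

Table 1 summarizes the results.

**Table 1.** Single-risk MMDPs with a fixed nondegenerate profile.

| Horizon | Adaptive problem | Non-adaptive problem |
|---|---|---|
| $T=4$ | Polynomial time | NP-hard to approximate within some constant factor |
| Finite $T$ | Time polynomial in the size and $T$ | Deciding $\mathrm{VWV}>0$ from binary $T$ is NEXP-complete for one fixed instance |
| $T=\infty$, $\alpha<1$ | Polynomial time; finite memory suffices | Deciding $\mathrm{VWV}>0$ is undecidable; optimal policies may all be uncomputable |

### 4.1. General properties

The *reference MDP* is obtained by setting the survival probability at $z$ to one. Let $\widehat{\mathbb E}$ denote expectation in this MDP, and let $n_t$ count the visits to $z$ before epoch $t$.

**Lemma 1.** *In a single-risk MMDP, every history-dependent policy satisfies*

$$
W(\pi)=\widehat{\mathbb E}^{\pi}\Big[\sum_{t=1}^{T}\alpha^{t-1}b_{n_t}r(s_t,a_t)+\alpha^Tb_{n_{T+1}}r_{T+1}(s_{T+1})\Big].
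$$

The MVP replaces $b_n$ by $b_1^n$ in this formula. It is therefore exact if $z$ can be visited at most once.

### 4.2. Analysis of the adaptive problem

By Lemma 1, an adaptive DM needs to remember only the number of treatments.

**Proposition 1.** *For single-risk MMDPs, the following hold.*

1. *For finite $T$, the adaptive problem is solvable in time polynomial in the instance size and $T$.*
2. *For $T=\infty$ and a fixed profile with $\alpha<1$, an optimal adaptive policy can be found in polynomial time. It depends only on $s_t$ and $\min\{n_t,n_0\}$, for a polynomially bounded integer $n_0$.*

### 4.3. Analysis of the non-adaptive problem

Allowing a second visit to $z$ already makes the non-adaptive problem hard.

**Proposition 2.** *For each nondegenerate profile, there is a $\delta>0$ such that approximating $W_N^*$ within a factor $1-\delta$ is NP-hard. This holds for single-risk MMDPs with nonnegative rewards, $T=4$, and at most two visits to $z$.*

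Longer horizons allow much more. The following is the problem that we simulate.

**Definition 2 (Blind problem).** A blind problem consists of a finite set $Q$, an initial state $q_0\in Q$, a finite alphabet $\Sigma$ with $|\Sigma|\ge2$, rational stochastic matrices $(P_a)_{a\in\Sigma}$, and rational rewards $g,h:Q\to[-1,1]$. A word $w=w_1\cdots w_k$ generates a chain with $q_j\sim P_{w_j}(q_{j-1},\cdot)$. Given $\theta\in(0,1)$, the value of the word is

$$
J_k(w)=\mathbb E\Big[\sum_{j=0}^{k-1}\theta^jg(q_j)+\theta^kh(q_k)\Big].
$$

For $k=\infty$, the terminal term is omitted.

Fix a nondegenerate profile and a $\beta$ satisfying (1), and put $c_n=b_n/\beta^n$. By (1), there is a rational $\eta\in(0,1)$ with

$$
c_1\le1-\eta,\qquad c_2\ge(1+\eta)c_1. \tag{2}
$$

Choose rational constants

$$
\kappa=\frac{\beta\eta}{16},\qquad \theta=\alpha^3\kappa\beta,\qquad N=|Q|(|\Sigma|-1),\qquad 0<\varepsilon\le\frac{\theta\eta c_1}{16N}. \tag{3}
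$$

The *simulating MMDP* is given in Table 2. It starts at $z$ or at $u_{q_0}$, each with probability $1/2$.

**Table 2.** The simulating MMDP. Unassigned probability goes to $D$. Terminal rewards are those of the last column, with $h$ in place of $g$.

| State | Action | Transition | Reward |
|---|---|---|---|
| $z$ | (only one) | to $x$ with probability $\rho_m$ | $0$ |
| $u_q$, $q\in Q$ | (only one) | to $q$ with probability $\beta$ | $0$ |
| $x$ | $a\in\Sigma$ | to each $(q,a')$ with $a'\ne a$, with probability $\kappa/N$ | $1$ |
| $q\in Q$ | $a\in\Sigma$ | to $(q,a)$ with probability $\kappa$ | $1+\varepsilon g(q)$ |
| $(q,a)\in Q\times\Sigma$ | *treat* | to $z$ | $0$ |
| $(q,a)\in Q\times\Sigma$ | *standard* | to $u_{q'}$ with probability $P_a(q,q')$ | $0$ |

We call $x$ and the elements of $Q$ *hubs*, and the pairs $(q,a)$ *junctions*. In round $j\ge1$, a letter is chosen at epoch $3j-1$ and the type of care is chosen at epoch $3j$.

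Previously treated patients circulate through $x$, where they choose a letter and then spread over the junctions of every *other* letter. Serving them requires *treat* at all those junctions. Untreated patients can then obtain standard care only by choosing the same letter, whichever state of $Q$ they occupy.

For a Markov policy $\pi$, let $w(\pi)$ be the word of letters that it selects at $x$ in successive rounds. For a word $w$, let $\pi^w$ be the policy that, in round $j$, selects $w_j$ at every hub, *standard* at the junctions $(q,w_j)$, and *treat* at the other junctions. Define

$$
C_k=\frac{\alpha\beta}{2}\sum_{j=0}^k\theta^j(1+c_{j+1}).
$$

**Proposition 3 (Exact simulation).** *Fix a nondegenerate profile and a blind problem, with constants as in (1)–(3). Let $T=3k+1$, or let $T=k=\infty$ and $\alpha<1$. Every Markov policy of the simulating MMDP satisfies*

$$
W(\pi)\le C_k+\frac{\alpha\beta\varepsilon}{2}\,J_k(w(\pi)),
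$$

*with equality for each policy $\pi^w$. Consequently,*

$$
W_N^*=C_k+\frac{\alpha\beta\varepsilon}{2}\max_wJ_k(w).
$$

Adding an outside option turns this into a statement about the heuristics.

**Corollary 1.** *The simulating MMDP can be extended to a single-risk MMDP with the same profile, whose first decision is to enter or decline the simulation. For $T=3k+2$ with $k\ge1$, and for $T=k=\infty$ with $\alpha<1$, the MVP policy declines and*

$$
\mathrm{VWV}=\frac{\alpha^2\beta\varepsilon}{2}\max\Big\{0,\ \max_wJ_k(w)\Big\}.
$$

*For these finite horizons, WSU also declines.*

## 5. Limits of solution methods

### 5.1. Dependence on the horizon

The horizon alone can carry all of the computational difficulty.

**Proposition 4.** *For each nondegenerate profile, there is a fixed single-risk MMDP for which the following problem is NEXP-complete: given $T$ in binary, decide whether $\mathrm{VWV}>0$. The same holds for deciding whether the WSU policy is suboptimal among Markov policies.*

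An exact method with running time polynomial in $T$ on this one instance would therefore imply EXP = NEXP. This applies to any reformulation of the mixed-integer program of Steimle et al. (2021), even if the running time may depend arbitrarily on the numbers of states, actions, and models.

### 5.2. Infinite horizons

**Proposition 5.** *Fix a nondegenerate profile with $\alpha<1$, and let $T=\infty$.*

1. *It is undecidable whether a given single-risk MMDP with this profile has $\mathrm{VWV}>0$.*
2. *Some single-risk MMDP with this profile has optimal deterministic Markov policies, but none of them is a computable function of the epoch and the state.*

In the second instance, no optimal deterministic Markov policy is eventually stationary or eventually periodic. Yet Proposition 1 efficiently finds an optimal adaptive policy with finite memory.

### 5.3. Dependence on the model weights

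With two models, let $\lambda$ be the weight on the first. The value of each policy is affine in $\lambda$, so the weights at which a given policy is optimal form an interval. Sensitivity analysis asks for the endpoints of this interval. Recall that a real number is *computable* if some algorithm approximates it to any requested accuracy.

**Proposition 6.** *Fix rational $1\ge\rho_1>\rho_2\ge0$ and rational $\alpha,\lambda^-\in(0,1)$, and let $T=\infty$. There exist two fixed models forming a single-risk MMDP, a stationary policy $\pi^\circ$, a rational $\lambda^+\in(\lambda^-,1)$, and an uncomputable $\lambda^*\in(\lambda^-,\lambda^+)$ such that, for all $\lambda\in[\lambda^-,\lambda^+]$,*

$$
\pi^\circ\text{ is optimal among Markov policies}\iff\lambda\le\lambda^*.
$$

In particular, optimality of $\pi^\circ$ is undecidable when a rational weight is the only input, since otherwise bisection would compute $\lambda^*$.

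## 6. Conclusions

In this article, we asked whether limiting the disagreement among models makes the non-adaptive problem easier to solve. Every nondegenerate disagreement about a single risk permits an exact simulation of blind control, while the adaptive problem remains tractable. For modelers, this suggests recording the number of exposures to the disputed risk in the state. Doing so cannot reduce the optimal value, and it restores dynamic programming.

Our results have limitations. The instances are worst-case constructions with high common mortality, and they lack the monotone structure of many clinical models. Propositions 4–6 concern exact optimality, and the gains involved can be very small. The optimal discounted value can always be approximated by truncating the horizon. It remains open whether clinical structure, such as irreversible treatment combined with monotone progression, makes the non-adaptive problem tractable.

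## Appendix A: Proofs

### A.1. General properties, the adaptive problem, and short horizons

**Proof of Lemma 1.** Consider a history that avoids $D$ through epoch $t$. Its probability in model $m$ is $\rho_m^{n_t}$ times its probability in the reference MDP. Histories that have reached $D$ earn nothing at epoch $t$. Summing over histories, epochs, and models gives the formula. □

**Proof of Proposition 1.** By Lemma 1, the adaptive problem is an ordinary MDP on pairs $(s,n)$. It has the reference transitions, increments $n$ on leaving $z$, and multiplies rewards by $b_n$. Backward induction proves part 1.

For part 2, merge models with equal survival probabilities, so that $\rho_1>\dots>\rho_M$. We may assume $M\ge2$. Set $\mathcal A_s^0=\mathcal A_s$. For $m=1,\dots,M$, solve model $m$ with its actions restricted to $\mathcal A_s^{m-1}$. Let $V^m$ be its optimal value function and $\mathcal A_s^m$ the set of maximizing actions. Define

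$$
d^m(s,a)=r(s,a)+\alpha\sum_{s'}p^m(s'\mid s,a)V^m(s')-V^m(s).
$$

For $a\in\mathcal A_s^M$, all of these numbers vanish. For any other action, the first nonzero entry of $(d^1(s,a),\dots,d^M(s,a))$ is negative.

Let $\gamma=\max_{m<M}\rho_{m+1}/\rho_m<1$. Choose the least $n_0\ge1$ such that

$$
\gamma^{n_0}\max|d^m(s,a)|\le\big(\min_m\lambda_m\big)\min\{|d^m(s,a)|:d^m(s,a)\ne0\},
$$

taking $n_0=1$ if all entries vanish. The entries have polynomial bit length and $\gamma$ is fixed, so $n_0$ is polynomially bounded.

Put $U(s,n)=\sum_m\lambda_m\rho_m^nV^m(s)$. In the MDP on pairs, the Bellman residual of $U$ at $(s,n)$ under action $a$ is $\sum_m\lambda_m\rho_m^nd^m(s,a)$. For $n\ge n_0$, this residual is nonpositive, and it is zero on $\mathcal A_s^M$. The bounded function $U$ is therefore the optimal value on the closed set $\{n\ge n_0\}$, where any stationary selection from $\mathcal A_s^M$ is optimal. What remains is a discounted MDP on $|\mathcal S|n_0$ states with known exit values, which linear programming solves in polynomial time. □

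**Proof of Proposition 2.** Consider formulas in which every clause has three literals and every variable occurs in exactly five clauses. Feige (1998) shows that, for some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a $\delta_0$ fraction of the clauses. Take such a formula, with $n_v$ variables and $n_c=5n_v/3$ clauses.

Start at $z$ or at a state $y$, with equal probability. Survivors at $z$ move to a uniformly random variable state, and $y$ moves to a uniformly random clause state. At a variable state, the DM declares one of its two literals false and moves to that literal's state. At a clause state, she moves to the state of one of its literals. At a literal state, *treat* leads to $z$. *Standard* leads to a state that moves to $y$ with probability $\beta$ and otherwise to $D$. The only reward is a terminal reward of one outside $D$.

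Suppose that a policy sends $k_v$ variables to literals where it selects *standard*, and $k_c$ clauses to literals where it selects *treat*. For $T=4$, Lemma 1 gives

$$
\alpha^{-4}W(\pi)=\frac{b_2+\beta}{2}-\frac{(b_2-b_1\beta)k_v}{2n_v}-\frac{(\beta-b_1)k_c}{2n_c}.
$$

By (1), $\chi=\min\{b_2-b_1\beta,\ \beta-b_1\}$ is positive. A satisfying assignment yields a policy with $k_v=k_c=0$.

In the other case, the choices at the variable states define an assignment that violates at least $\delta_0n_c$ clauses. Each violated clause is sent to a literal that was declared false. At least $\delta_0n_c/5$ literals therefore receive both a variable and a clause. Whichever action is selected there, each of them reduces $\alpha^{-4}W(\pi)$ by at least $\chi/(2n_c)$. The total reduction is at least $\chi\delta_0/10$, which depends only on the profile. □

### A.2. The simulation

In the simulating MMDP, remove every transition to $D$ and renormalize the rows. A *path* is a trajectory of the resulting process, and expectations in this subsection refer to it. A path visits its $j$th hub, $j=0,\dots,k$, at epoch $3j+2$. Let $\nu_j$ be the number of earlier visits to $z$. Write the reward at that hub as $1+\varepsilon g_j$, so that $|g_j|\le1$, and $g_j=0$ if the hub is $x$.

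The discount factor times the weighted probability of surviving to this hub is

$$
\alpha^{3j+1}\kappa^j\beta^{j+1-\nu_j}b_{\nu_j}=\alpha\beta\,\theta^jc_{\nu_j}.
$$

Hence

$$
W(\pi)=\alpha\beta\,\mathbb E^\pi[F],\qquad F=\sum_{j=0}^k\theta^jc_{\nu_j}(1+\varepsilon g_j). \tag{4}
$$

By the Cauchy–Schwarz inequality, $b_{n+1}/b_n$ is nondecreasing in $n$. Together with (2) and $b_n\le1$, this gives

$$
c_{n+1}\ge(1+\eta)c_n\quad(n\ge1),\qquad c_n\le\beta^{-n}\quad(n\ge0). \tag{5}
$$

Since $\theta/\beta\le\kappa\le1/16$, all series below converge. Put $F^z=\sum_{j=0}^k\theta^jc_{j+1}$.

**Lemma 2.** *The following hold for every path and all numbers $g_j\in[-1,1]$ that vanish at visits to $x$.*

*(a) If the path starts at $u_{q_0}$ and is first treated in round $i$, then the terms of $F$ with $j\ge i$ sum to less than $\theta^i(1-\varepsilon)$.*

*(b) If the path starts at $z$, then $F\le F^z$. If it also receives standard care in round $i$, then $F\le F^z-\theta^i\eta c_1/2$.*

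*Proof.* (a) Term $i$ equals $\theta^ic_1\le\theta^i(1-\eta)$. For $l\ge1$, we have $\nu_{i+l}\le l+1$, so term $i+l$ is at most $2\theta^{i+l}\beta^{-l-1}\le2\theta^i\kappa^l/\beta$. These later terms sum to at most

$$
\theta^i\,\frac{2\kappa}{\beta(1-\kappa)}\le\theta^i\,\frac{\eta}{4}.
$$

The claim follows because $\varepsilon\le\eta/16$.

(b) If $\nu_j=j+1$, then hub $j$ is $x$ and term $j$ equals $\theta^jc_{j+1}$. Otherwise $1\le\nu_j\le j$, and (5) gives

$$
c_{\nu_j}(1+\varepsilon g_j)\le(1+\varepsilon)c_j\le c_{j+1}-(\eta-\varepsilon)c_j\le c_{j+1}-\eta c_1/2.
$$

Standard care in round $i$ places $j=i$ in the second case. □

**Proof of Proposition 3.** Fix $\pi$ and let $w=w(\pi)$. Let $i$ be the first round in which $\pi$ selects *standard* at some junction $(q,a)$ with $a\ne w_i$. If there is no such round, set $i=\infty$ and $\theta^i=0$.

A path starting at $z$ is treated in every round before $i$. If $i$ is finite, the path therefore begins round $i$ at $x$, and it receives standard care in that round with probability at least $1/N$. Lemma 2(b) yields

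$$
\mathbb E^\pi[F\mid s_1=z]\le F^z-\frac{\theta^i\eta c_1}{2N}. \tag{6}
$$

Now consider a path starting at $u_{q_0}$. Draw independent variables $\zeta_j(q,a)\sim P_a(q,\cdot)$. Let the path use $\zeta_j(q,a)$ whenever it receives standard care at $(q,a)$ in round $j$. On the same probability space, define the blind chain by $q_j=\zeta_j(q_{j-1},w_j)$, and put

$$
F^w=\sum_{j=0}^k\theta^j\big(1+\varepsilon g(q_j)\big),
$$

with $h$ replacing $g$ in the last term when $k$ is finite. Let $i'$ be the first round in which the path is treated, or $\infty$ if there is none. We compare $F$ with $F^w$ over three ranges.

1. Suppose $j<\min\{i,i'\}$. Before round $i$, standard care is available only at junctions carrying the current letter of $w$. By induction, hub $j$ is $q_j$. Since $\nu_j=0$, the two terms agree.
2. Suppose $i\le j<i'$. Again $\nu_j=0$, so the two terms differ by at most $2\varepsilon\theta^j$.
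3. If $i'$ is finite, Lemma 2(a) bounds the sum of the terms of $F$ with $j\ge i'$ by $\theta^{i'}(1-\varepsilon)$. This is at most term $i'$ of $F^w$, and the later terms of $F^w$ are nonnegative.

Thus $F\le F^w+4\varepsilon\theta^i$, and

$$
\mathbb E^\pi[F\mid s_1=u_{q_0}]\le\sum_{j=0}^k\theta^j+\varepsilon J_k(w)+4\varepsilon\theta^i. \tag{7}
$$

By (3), $4\varepsilon<\eta c_1/(2N)$. Averaging (6) and (7) and applying (4) proves the inequality.

Under $\pi^w$, a path starting at $z$ is always treated, so $F=F^z$. A path starting at $u_{q_0}$ follows the blind chain, so $F=F^w$. This proves equality. For $k=\infty$, the maximum over words exists because $J_\infty$ is continuous on the compact space $\Sigma^{\mathbb N}$. □

**Proof of Corollary 1.** Add an initial state with zero reward. The action *enter* leads to the initial distribution of the simulating MMDP.

For $p\in[0,1]$, define a cycle of three new states. The first moves to the second with probability $p$, the second moves to the third with probability $\kappa$, and the third returns to the first. Remaining probability goes to $D$. The second state has running and terminal reward one, and the others have reward zero.

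The action *decline* leads to the first state of a cycle with $p=\beta$ with probability $1/2$. For each $m$, it leads to the first state of a cycle with $p=\rho_m$ with probability $\lambda_m/2$. These $M+1$ cycles are identical in all models, so the MMDP remains single-risk. A cycle is worth $\alpha\beta\sum_{j\le k}\theta^j(p/\beta)^{j+1}$. Hence declining is worth $\alpha C_k$ in every model and in the mean model.

In the mean model, (4) holds with $c_1^n$ in place of $c_n$. Because $c_1<1$, entering is then worth at most

$$
\frac{\alpha^2\beta}{2}(1+c_1)(1+\varepsilon)\sum_{j=0}^k\theta^j. \tag{8}
$$

This is less than $\alpha C_k$, since for $k\ge1$,

$$
\sum_{j=0}^k\theta^j(c_{j+1}-c_1)-\varepsilon(1+c_1)\sum_{j=0}^k\theta^j\ \ge\ \theta\eta c_1-4\varepsilon\ >\ 0.
$$

The MVP policy therefore declines, and Proposition 3 gives the formula for VWV.

WSU always uses the original weights. At a junction in round $i$, it therefore compares, up to a common positive factor, the expected tails of $F$ for a path that has not yet been treated. By Lemma 2(a), *treat* gives less than $\theta^i(1-\varepsilon)$, whereas *standard* gives at least that amount. So WSU selects *standard* at every junction in every round. Under this continuation, $\nu_j$ is constantly zero or constantly one, according to the starting state. The weighted value of entering is again at most (8), and WSU declines. □

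### A.3. Blind problems that verify computations

A *verifier* is a deterministic finite automaton with a nonaccepting initial state, finitely many rational registers, and a penalty $Y$. The registers and the penalty start at zero. On reading a letter, the verifier adds to $Y$ the squares of finitely many affine forms in the registers, called *tests*. It then applies an affine map to the registers. The tests and the map are rational and depend only on the control state and the letter.

A *score* is a rational affine function of the registers and $Y$. Let $f(w)$ be the score after reading $w$ if the control state is accepting, and zero otherwise.

**Lemma 3.** *Suppose that all coefficients of the score, including its constant term, lie in $[-B,B]$. One can construct $Q$, $q_0$, stochastic matrices $P_a$, a function $\varphi:Q\to[-B,B]$, and an integer $L\ge1$ such that every word $w$ of length $j$ satisfies*

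$$
\mathbb E[\varphi(q_j)]=L^{-j}f(w).
$$

*If there is exactly one accepting control state, then some $q^*\in Q$ satisfies $\Pr(q_j=q^*)=L^{-j}\,\mathbf 1\{w\text{ is accepted}\}$.*

*Proof.* Form a row vector $y(w)$ with one block for each control state. The block of the current control state lists $Y$ and all monomials of degree at most two in the registers, including the constant one. The other blocks are zero. Affine substitution does not increase degree, so $y(wa)=y(w)G_a$ for rational matrices $G_a$. Moreover, $f(w)=y(w)v$ for a vector $v$ with entries in $[-B,B]$. The vector of the empty word is a unit vector, say with index $i_0$.

Let $Q$ consist of the signed indices $(i,\sigma)$, $\sigma=\pm1$, and an absorbing state $\bot$. Take $q_0=(i_0,+1)$, and let $L$ bound all absolute row sums of the matrices $G_a$. Under letter $a$, move from $(i,\sigma)$ to $(i',\sigma\operatorname{sgn}G_a(i,i'))$ with probability $|G_a(i,i')|/L$. Send the remaining probability to $\bot$. Induction on $j$ gives

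$$
\Pr\big(q_j=(i,+1)\big)-\Pr\big(q_j=(i,-1)\big)=L^{-j}y_i(w).
$$

Set $\varphi(i,\sigma)=\sigma v_i$ and $\varphi(\bot)=0$.

A constant coordinate is fed only by constant coordinates, with coefficient one, so its negative copy is unreachable. We may therefore take $q^*$ to be the positive copy of the constant coordinate in the accepting block. □

All tests below are integer-valued. Call a word *valid* if it is accepted with $Y=0$. With the score $1-Y$, valid words have $f=1$ and all other words have $f\le0$.

A verifier can compare strings. Number the symbols $1,\dots,d$ and read a string as an integer in base $d+1$. This encoding is injective, and appending a symbol is an affine update. Our words consist of *rows*. Each letter carries a lower symbol, an upper symbol, and a flag indicating whether the row ends. Registers store the lower and upper strings of the current row and the upper string of the preceding row.

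**Proof of Proposition 4.** We use Theorem 2.2 of Gottesman and Irani (2013). There are a fixed finite tile set, fixed horizontal and vertical compatibility relations, and a fixed tile $t_1$ for which the following problem is NEXP-complete: given $R$ in binary, decide whether the $R\times R$ grid has a compatible tiling with $t_1$ in all four corners.

Let each lower symbol be a tile. The corresponding upper symbol is either a tile allowed above it or a marker $\top$. The finite control checks horizontal compatibility and the four corners. It accepts only at the end of a row whose upper symbols are all $\top$, provided that no earlier row contains $\top$.

At the end of each row after the first, a test compares its lower string with the preceding upper string. A further register holds the length of the first row minus the number of completed rows. Its updated value is tested at the end of the last row. Valid words are then exactly the listings of tilings of square grids.

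Apply Lemma 3 with the score $1-Y$, and take $g=0$ and $h=\varphi$. Then $J_k(w)=(\theta/L)^kf(w)$. Corollary 1 gives a fixed MMDP in which, at $T=3R^2+2$, we have $\mathrm{VWV}>0$ exactly when the $R\times R$ grid can be tiled. WSU and the MVP policy have the same weighted value at these horizons, so both problems are NEXP-hard.

For membership in NEXP, guess a deterministic Markov policy and compare its value with that of the heuristic. Both values can be computed exactly in time polynomial in $T$. □

For the remaining proofs, we verify runs of a nondeterministic Turing machine on an initially blank, one-way infinite tape. Write its configuration after $n$ moves as a string $\Gamma_n$ of length $n+1$, marking the scanned cell with the machine's state. Row $n\ge1$ has $\Gamma_{n-1}$ followed by a blank as its lower string, and $\Gamma_n$ as its upper string.

The finite control checks the initial configuration and the appended blank. It also checks that each upper string follows from the lower string by one legal move. In every row after the first, a test compares the lower string, without its last symbol, with the preceding upper string. A sequence of $n$ complete rows passes all checks and tests exactly when it lists the first $n$ moves of a run. Its length is then $k_n=n(n+3)/2$.

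We use two acceptance rules. The *prefix verifier* accepts at the end of every row, provided that no check of the finite control has failed. The *halting verifier* accepts under the same proviso, but only when the row's upper string is a halting configuration. It has a single accepting state, from which every letter leads to a rejecting sink. Both verifiers have an additional letter $\circ$ that always leads to the rejecting sink.

**Proof of Proposition 5.** Apply Lemma 3 with the score $1-Y$ and take $g=\varphi$. Then

$$
J_\infty(w)=\sum_{j\ge0}(\theta/L)^jf(w_1\cdots w_j). \tag{9}
$$

For part 1, use the halting verifier of a given deterministic machine. At most one term of (9) is nonzero, and some word makes the sum positive exactly when the machine halts. By Corollary 1, this is equivalent to $\mathrm{VWV}>0$. The construction is effective, so the problem is undecidable.

For part 2, take disjoint recursively enumerable sets $K_0,K_1$ such that no computable set contains $K_1$ and avoids $K_0$ (see Rogers 1967). Consider a machine that, in stage $n$, guesses a bit $y_n$ and runs both enumerations for $n$ steps. It halts if it finds an $i\le n$ with $i\in K_0$ and $y_i=1$, or with $i\in K_1$ and $y_i=0$. Otherwise it starts the next stage.

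Guessing the indicator of $K_1$ gives an infinite run. The guesses in any infinite run separate $K_1$ from $K_0$, so no infinite run is computable.

For the prefix verifier of this machine, (9) gives

$$
J_\infty(w)\le\sum_{n\ge1}(\theta/L)^{k_n},
$$

with equality exactly when $w$ lists an infinite run. The maximum is therefore positive and attained. By Proposition 3 and Corollary 1, every optimal deterministic Markov policy enters the simulation, and its letters at $x$ list an infinite run. Such a policy cannot be computable. □

**Proof of Proposition 6.** We modify the simulation so that one reward of the blind problem depends on $\lambda$.

*Step 1: Constants.* Choose $\beta$ and $\eta$ so that (1) holds and (2) holds strictly at $\lambda^-$. By continuity, both hold on some interval $[\lambda^-,\lambda^+]$ with rational $\lambda^+\in(\lambda^-,1)$. Fix $\kappa$ and $\theta$ by (3), and define

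$$
\psi(\lambda)=\frac{(1-\alpha)\alpha^3\beta}{4}\,F^z
=\frac{(1-\alpha)\alpha^3}{4}\left[\frac{\lambda\rho_1}{1-\alpha^3\kappa\rho_1}+\frac{(1-\lambda)\rho_2}{1-\alpha^3\kappa\rho_2}\right].
$$

This function is affine and strictly increasing, has rational coefficients, and takes values in $[0,1/2]$. Put $\Delta=\psi(\lambda^+)-\psi(\lambda^-)\in(0,1/2]$.

*Step 2: The verifier.* Let $K\subseteq\{1,2,\dots\}$ be recursively enumerable but not computable, and put $\omega=\sum_{i\in K}4^{-i}\in(0,1)$. The base-four digits of $\omega$ are all zero or one, so sufficiently accurate approximations of $\omega$ would decide $K$. Hence $\omega$ is uncomputable.

Let $\omega_n$ be the corresponding sum over the elements enumerated within $n$ steps, so that $\sup_n\omega_n=\omega$. Consider a machine that guesses $n$ and computes $\omega_n$. It then announces the binary digits of $\omega_n$ after the point, least significant first, by passing through two designated states, and halts.

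Equip its halting verifier with a register $X$, updated by $X\leftarrow(X+d)/2$ whenever an upper symbol announces the digit $d$. On every word, $X\in[0,1]$. On valid words, $X$ ranges over the numbers $\omega_n$. Apply Lemma 3 with the score

$$
-\psi(\lambda^+)+\Delta X-Y/2.
$$

This gives a reward $g=\varphi$ with $|g|\le1/2$, and a state $q^*$.

*Step 3: The MMDP.* Build the simulating MMDP, choosing $\varepsilon$ to satisfy (3) at $\lambda^-$. Since $c_1$ increases with $\lambda$, (3) holds throughout the interval.

Make one change. At hub $q^*$, under every letter, redirect probability $\varepsilon(1-\alpha)/4$ from $D$ to a new state, which has reward zero and moves to $z$. The MMDP remains single-risk, and neither model depends on $\lambda$.

Fix a Markov policy $\pi$. We account for all rewards earned after the new transition by a lump sum at the hub where that transition is first taken. Let $v_t^m(z)\in[0,2/(1-\alpha)]$ be the value-to-go of $\pi$ from $z$ at epoch $t$ in the modified model $m$. Formula (4), over the paths of the unmodified process, then remains valid if $g_j$ is increased at each visit to $q^*$ by

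$$
e_j=\frac{(1-\alpha)\alpha^2}{4}\cdot\frac{\sum_m\lambda_m\rho_m^{\nu_j}\,v^m_{3j+4}(z)}{b_{\nu_j}}\in[0,1/2].
$$

The new numbers $g_j$ lie in $[-1,1]$ and vanish at $x$, so Lemma 2 still applies.

Epoch $3j+4$ has the same position in a round as epoch 1. Applying this version of (4) and Lemma 2(b) to the time-shifted policy, started at $z$, gives

$$
\sum_m\lambda_mv^m_{3j+4}(z)\le\alpha\beta F^z,
$$

with equality for each policy $\pi^w$. Thus $e_j\le\psi(\lambda)$ whenever $\nu_j=0$, again with equality for $\pi^w$.

Let $J^\lambda$ be the infinite-horizon blind objective with reward $g+\psi(\lambda)\mathbf 1_{\{q^*\}}$, which takes values in $[-1,1]$. Repeat the proof of Proposition 3, using this reward in $F^w$. In the first of the three ranges, the terms of $F$ are now at most those of $F^w$, with equality for $\pi^w$. All other steps are unchanged. Hence

$$
W(\pi)\le C_\infty+\frac{\alpha\beta\varepsilon}{2}J^\lambda(w(\pi)),
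$$

with equality for each $\pi^w$.

*Step 4: The break-even weight.* Let $\pi^\circ$ be the policy $\pi^w$ for $w=\circ\circ\circ\cdots$. It is stationary, and its word has $J^\lambda=0$. It is therefore optimal exactly when no word has $J^\lambda>0$.

Write $\lambda=\lambda^+-\xi(\lambda^+-\lambda^-)$ with $\xi\in[0,1]$. A word with no accepted prefix has value zero. Any other word has exactly one accepted prefix, say of length $j$, and Lemma 3 gives

$$
J^\lambda(w)=(\theta/L)^j\big[\psi(\lambda)-\psi(\lambda^+)+\Delta X-Y/2\big]
=(\theta/L)^j\big[\Delta(X-\xi)-Y/2\big].
$$

If $Y\ge1$, this is nonpositive. If $Y=0$, it is positive exactly when $X>\xi$. Thus $\pi^\circ$ is optimal exactly when $\omega_n\le\xi$ for all $n$, that is, when $\omega\le\xi$. Equivalently,

$$
\lambda\le\lambda^*:=\lambda^+-\omega(\lambda^+-\lambda^-).
$$

The number $\lambda^*$ lies in $(\lambda^-,\lambda^+)$, and it is uncomputable because $\omega$ is. □
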